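# Minimum Variance Tapers for Kernel Estimation of Evolutionary Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logarithm of an evolutionary spectrum is commonly estimated by kernel smoothing a tapered log-spectrogram. We determine which log-concave taper shape gives the smallest asymptotic variance. We consider well-resolved Gaussian processes whose spectra are bounded above and below, at an interior frequency, with the taper length chosen to balance the time and frequency scales. In the limit of a dense time-frequency lattice, the taper $g$ enters the leading order loss only through the factor $V(g)=\iint \mathrm{Li}_2(|\chi_g|^2)$, where $\chi_g$ is its ambiguity function. By Lieb's inequality, the Gaussian taper is the worst, with $V=\zeta(3)\approx1.2021$. We prove that the best log-concave taper is the one-sided exponential, with $V=4(1-\ln2)^2+4-\pi^2/3\approx1.0868$, and that the best symmetric log-concave taper is the rectangle, with $V\approx1.1200$. Both statements follow from sharp reversals of Lieb's inequality, which hold for log-concave tapers and every even exponent $4,6,8,\dots$

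## I. Introduction

In this article, we ask how the shape of the taper affects the variance of a smoothed log-spectrogram. Riedel (1993) estimates the evolutionary spectrum of Priestley (1965) in two stages. A tapered Fourier transform is evaluated on an overlapping time-frequency lattice, and the logarithm of its squared modulus is then kernel smoothed. In that analysis, the taper is selected to reduce the bias of the first stage. The variance of the final estimate contains a factor, $\rho$, which depends on the taper and on the overlap, and which is left unevaluated.

For a well-resolved spectrum, the first stage bias is a higher order effect, while $\rho$ is part of the leading order loss. Thus it is natural to ask *which taper minimizes $\rho$*. The question arises only because of the logarithm. When the spectrogram itself is averaged with full overlap, the variance constant is the same for all tapers, by Moyal's identity (compare Nuttall (1971)).

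We show that the answer is determined by the even moments of the ambiguity function. For a real function $g$ with $\int g^2=1$, we define

$$\chi_g(m,\xi)=\int g(t+\tfrac m2)\,g(t-\tfrac m2)\,e^{-2\pi i\xi t}dt,\qquad I_k(g)=\iint|\chi_g|^{2k}\,dm\,d\xi. \tag{1.1}$$

Under the assumptions of Section II, the variance on a dense lattice is proportional to

$$V(g)=\iint \mathrm{Li}_2(|\chi_g|^2)\,dm\,d\xi=\sum_{k\ge1}\frac{I_k(g)}{k^2}, \tag{1.2}$$

where $\mathrm{Li}_2(x)=\sum_{k\ge1} x^k/k^2$.

Moyal's identity gives $I_1=1$. Lieb (1990) proved that $I_k\le1/k$, with equality for $k>1$ only when $g$ is Gaussian. A recent account of this inequality and its extensions is given by Gröchenig, Nicola & Shafkulovska (2026). This theory identifies the worst taper. To find the best one, we need lower bounds on $I_k$, and no positive lower bound exists without a restriction on the shape. Even symmetry and unimodality are insufficient (Remark A in Section V).

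We therefore consider *log-concave tapers*: functions $g\ge0$ with $\int g^2=1$ and $\ln g$ concave. This class contains the rectangular, triangular, sine, Hann, Tukey, Parzen and Gaussian tapers, but not the Hamming taper. For every integer $k\ge2$, we prove that $I_k$ is minimized over this class by the one-sided exponential, and over its symmetric members by the rectangle.

| Taper | $I_k$ | $V$ | Position |
|---|---|---|---|
| one-sided exponential | $\frac1k\binom{2k-2}{k-1}4^{1-k}$ | 1.0868 | smallest among log-concave tapers |
| rectangle | $\frac1k\int\left(\frac{\sin\pi\xi}{\pi\xi}\right)^{2k}d\xi$ | 1.1200 | smallest among symmetric log-concave tapers |
| Gaussian | $\frac1k$ | 1.2021 | largest (Lieb) |

For comparison, rectangular segments without overlap, evaluated at the Fourier frequencies, have the variance factor $\pi^2/6\approx1.645$.

Section II relates the variance of the estimate to $V(g)$. In Section III, we minimize over all log-concave tapers. The symmetric problem is harder. Section IV prepares two inequalities for it, and Section V solves it. Section VI compares the results with earlier work. The asymptotic analysis of the estimator is given in the appendix.

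## II. Variance of the Smoothed Log-Spectrogram

We consider the real evolutionary process

$$x_t=\int_{-1/2}^{1/2}A(f,t)\,e^{2\pi ift}\,dZ(f),\qquad t\in\mathbb Z, \tag{2.1}$$

where $dZ$ is the spectral measure of Gaussian white noise with unit variance. The amplitude has period one in $f$, and $A(-f,t)=\overline{A(f,t)}$. We write $z=(f,t)$, $S=|A|^2$ and $\theta=\ln S$. We ignore the ends of the record.

The time scale is $\tau$ and the frequency scale is $\lambda_F\le1$. We study sequences of problems in which $\epsilon\equiv(\tau\lambda_F)^{-1/2}\to0$. The letters $C$ and $c$ denote positive constants which are uniform along the sequence. We assume

$$c\le|A|\le C,\qquad|\partial_tA|\le C/\tau,\qquad|\partial_f^jA|\le C/\lambda_F^j\quad(j=1,2). \tag{2.2}$$

We also assume that the covariance matrix of $\{x_t\}$ has norm at most $C$ as an operator on $\ell^2(\mathbb Z)$.

We fix a log-concave taper $g$, and set $\nu_j\propto g(j/N)$ with $\sum\nu_j^2=1$. As in Riedel (1993), the length $N$ is of order $(\tau/\lambda_F)^{1/2}$. Thus $N/\tau$ and $1/(N\lambda_F)$ are both of order $\epsilon$. The tapered transform is

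$$y(f,t)=\sum_j\nu_j\,x_{t+j}\,e^{-2\pi if(t+j)}. \tag{2.3}$$

We evaluate it for $t\in\delta t\,\mathbb Z$ and $f\in\delta f\,\mathbb Z$ modulo one, where $\delta t$ and $1/\delta f$ are positive integers. We assume that the overlap parameters, $\delta t/N$ and $N\delta f$, have finite limits $\alpha$ and $\beta$. Either both limits are positive, or both are zero. We call the latter case the dense lattice.

We fix $f_0\in(0,1/2)$ and a Lipschitz kernel $K$ with compact support and $\int K=1$. The estimate of $\theta(f_0,t_0)$ is

$$\hat\theta=\sum_z\mu_z\left(\ln|y(z)|^2+\gamma\right),\qquad \mu_z\propto K\Big(\frac{t-t_0}{\tau h_T}\Big)K\Big(\frac{f-f_0}{\lambda_Fh_F}\Big),\qquad\sum_z\mu_z=1, \tag{2.4}$$

where $\gamma$ is Euler's constant. We assume that $h_T,h_F\to0$ and $h_T/\epsilon,\ h_F/\epsilon\to\infty$. The second condition makes the kernel much wider than the taper in both variables.

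Let $Y$ and $Y'$ be jointly circular complex Gaussian variables with correlation $\varrho$. It is known that

$$\mathrm{Cov}\left[\ln|Y|^2,\ln|Y'|^2\right]=\mathrm{Li}_2(|\varrho|^2). \tag{2.5}$$

See Hough et al. (2009, Section 3.5), and Ephraim & Roberts (2005) for log-periodograms. For two nearby values of the transform, $|\varrho|$ is asymptotically $|\chi_g|$. Accordingly, we define

$$V_{\alpha,\beta}(g)=\alpha\beta\sum_{j,l\in\mathbb Z}\mathrm{Li}_2\left(|\chi_g(j\alpha,l\beta)|^2\right),\qquad V_{0,0}(g)=V(g).$$

**Theorem 1.** *Under the assumptions of this section,*

$$\mathrm E[\hat\theta]=\sum_z\mu_z\theta(z)+O(\epsilon),\qquad \mathrm{Var}[\hat\theta]=\frac{V_{\alpha,\beta}(g)\left(\int K^2\right)^2+o(1)}{\tau\lambda_F\,h_Th_F}. \tag{2.6}$$

*Furthermore, $V_{\alpha,\beta}(g)\ge V(g)$ for all $\alpha,\beta>0$.*

The proof is in Appendix A. The $O(\epsilon)$ term is negligible relative to the standard deviation, which is of order $\epsilon/\sqrt{h_Th_F}$. Thus the taper and the lattice affect the leading order mean square error only through $V_{\alpha,\beta}(g)$. The dense lattice is best, and it remains to minimize $V(g)$.

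## III. Optimization over Log-Concave Tapers

From now on, $k\ge2$ is an integer. For a log-concave taper, we define

$$G_m(t)=g(t+\tfrac m2)\,g(t-\tfrac m2),\qquad H(m)=\int G_m,\qquad r(m)=\int G_m^2.$$

Let $X$ and $Y$ be independent random variables with density $g^2$. Then $r$ is the density of $X-Y$. For $m\ge0$, we set $T(m)=\Pr(|X-Y|>m)$, so that $T(0)=1$, $T(\infty)=0$ and $T'=-2r$.

For a probability density $q$, we write $J_k(q)=\int|\hat q(\xi)|^{2k}d\xi$. When $H(m)>0$, the function $q_m=G_m/H(m)$ is a log-concave density, and

$$I_k(g)=2\int_0^\infty H(m)^{2k}J_k(q_m)\,dm. \tag{3.1}$$

The integrand is zero where $H(m)=0$. We first bound $J_k$, and then bound $H$.

Let $q$ be a log-concave density, and let $J=\int q^2$. The convolution $d$ of $q$ with its reflection is an even log-concave density. It satisfies $d(0)=J$ and $d^{*k}(0)=J_k(q)$. We compare it with the Laplace density $e(x)=J\exp(-2J|x|)$.

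On $[0,\infty)$, the function $\ln(d/e)$ is concave and vanishes at zero. Since $d$ and $e$ have equal mass, there is an $x_0$ such that $d\ge e$ for $|x|<x_0$ and $d\le e$ for $|x|>x_0$. For every even log-concave density $w$, it follows that

$$\int(d-e)\,w=\int(d-e)\,\big(w-w(x_0)\big)\ge0.$$

Convolutions of even log-concave densities are even and log-concave. Hence we may replace the $k$ factors of $d^{*k}(0)$ by $e$, one at a time, without increasing its value. This is the peakedness comparison of Birnbaum (1948). We obtain

$$J_k(q)\ge\int\frac{d\xi}{(1+\pi^2\xi^2/J^2)^k}=c_k\int q^2,\qquad c_k\equiv\binom{2k-2}{k-1}4^{1-k}. \tag{3.2}$$

In the last replacement, $w=e^{*(k-1)}$ is strictly decreasing on $(0,\infty)$. Thus Eq. 3.2 is strict unless $d=e$. In particular, it is strict when $q$ has bounded support. The case $k=2$ of Eq. 3.2 is known (Melbourne & Tkocz (2021), Fu & Li (2025)).

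We now bound $H(m)$ for $m>0$. If $x>y$, the points $x-m/2$ and $y+m/2$ lie strictly between $y-m/2$ and $x+m/2$, and the two pairs have the same sum. Log-concavity gives

$$g(x+\tfrac m2)\,g(y-\tfrac m2)\le g(x-\tfrac m2)\,g(y+\tfrac m2).$$

Multiplying by the left side, we have

$$g(x+\tfrac m2)^2\,g(y-\tfrac m2)^2\le G_m(x)\,G_m(y),\qquad x>y. \tag{3.3}$$

Integration over $x>y$ yields $T(m)\le H(m)^2$. Since $\int q_m^2=r/H^2$, Eqs. 3.1 and 3.2 imply

$$I_k(g)\ge2c_k\int_0^\infty H^{2k-2}\,r\,dm\ge c_k\int_0^\infty T^{k-1}(-T')\,dm=\frac{c_k}k. \tag{3.4}$$

For $g(t)=e^{-t/2}\mathbf 1_{t\ge0}$, we have $|\chi_g|^2=e^{-|m|}/(1+4\pi^2\xi^2)$, and Eq. 3.4 is an equality.

Conversely, suppose that Eq. 3.4 is an equality. Then there is an $m>0$ with $r(m)>0$ for which Eq. 3.2 is an equality for $q_m$, and Eq. 3.3 is an equality almost everywhere. When $y-m/2$ and $x+m/2$ are interior to the support of $g$, equality in Eq. 3.3 forces $\ln g$ to be affine between them. Hence $\ln g$ is affine on its support. Equality in Eq. 3.2 excludes a bounded support, and integrability excludes the whole line. Thus $g$ is a one-sided exponential.

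To sum the series in Eq. 1.2, we use $\sum_{k\ge1}c_kx^{k-1}=(1-x)^{-1/2}$ and differentiate the beta integral twice:

$$\sum_{k\ge1}\frac{c_k}{k^3}=\frac12\int_0^1\frac{\ln^2x}{\sqrt{1-x}}\,dx=\left[\psi(1)-\psi(\tfrac32)\right]^2+\psi'(1)-\psi'(\tfrac32),$$

where $\psi$ is the digamma function. We have proved:

**Theorem 2.** *For every log-concave taper and every integer $k\ge2$,*

$$I_k(g)\ge\frac{c_k}k,\qquad V(g)\ge4(1-\ln2)^2+4-\frac{\pi^2}3.$$

*Equality holds in either inequality if and only if $g$ is $e^{-t/2}\mathbf 1_{t\ge0}$ up to translation, dilation and reflection.*

The optimal transform is therefore complex demodulation followed by a first order recursive filter.

## IV. Two Inequalities for Symmetric Densities

Let $u$ be the indicator function of $[-1/2,1/2]$, and define

$$b_k=J_k(u)=\int\Big(\frac{\sin\pi\xi}{\pi\xi}\Big)^{2k}d\xi.$$

For the rectangle $g=u$, Eq. 3.1 gives $I_k=2b_k\int_0^1(1-m)^{2k-1}dm=b_k/k$.

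The argument of Section III would show that the rectangle is the best symmetric taper if $J_k(q)\ge b_k\int q^2$ held for all even log-concave densities. This inequality is false. The Laplace density has $J_2=\frac58\int q^2$, while $b_2=\frac23$. In this section we bound the deficit, and in the next we recover it from the integration over $m$.

Throughout this section, $q$ is an even log-concave density with variance $\sigma^2$. Our first inequality is

$$J_k(q)\ge\frac{b_k}{\sqrt{12}\,\sigma}. \tag{4.1}$$

We begin by showing that $s\mapsto u^{*n}(\sqrt s)$ is convex on $[0,\infty)$ for odd $n\ge3$. We use a device from the theory of Khinchine inequalities (König & Kwapień (2001)). By Archimedes' theorem, $u$ is the density of one coordinate of a point which is uniform on the sphere of radius $1/2$ in $\mathbb R^3$. Let $\omega_n(|x|)$ be the density of the sum of $n\ge2$ independent such points. Then

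$$u^{*n}(t)=2\pi\int_{|t|}^\infty\omega_n(v)\,v\,dv,\qquad \frac d{ds}\,u^{*n}(\sqrt s)=-\pi\,\omega_n(\sqrt s).$$

The explicit splines $u^{*2}$ and $u^{*3}$ give

$$\omega_2(t)=\frac{\mathbf 1_{t<1}}{2\pi t},\qquad\omega_3(t)=\min\Big\{\frac1\pi,\ \frac{(3/2-t)_+}{2\pi t}\Big\}.$$

Both are nonincreasing. A convolution of radially nonincreasing functions is radially nonincreasing. Writing $n=3+2+\dots+2$, we see that $\omega_n$ is nonincreasing, and the convexity follows.

To prove Eq. 4.1, we rescale so that $12\sigma^2=1$. An even unimodal density is a mixture of centered uniform densities. Thus $q$ is the density of $L\,U_0$, where $U_0$ has density $u$, the variable $L\ge0$ is independent of $U_0$, and $\mathrm E[L^2]=1$. With $B=u^{*(2k-1)}$, Jensen's inequality in $L^2$ gives

$$\int qB=\mathrm E\,B\Big(\sqrt{L^2U_0^2}\Big)\ge\mathrm E\,B(U_0)=b_k.$$

By Parseval's identity and Hölder's inequality,

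$$\int qB=\int\hat q\,\hat u^{2k-1}\le J_k(q)^{1/(2k)}\,b_k^{1-1/(2k)}.$$

These two bounds give Eq. 4.1.

Our second inequality, together with a companion bound, is

$$\frac1{\sqrt{12}\,\sigma}\ge\frac{5\int q^2-q(0)}4,\qquad q(0)\le2\int q^2. \tag{4.2}$$

To prove it, we rescale so that $q(0)=1$, and describe $q$ by its quantiles, as in Bobkov (1996). For $0<v\le1$, we define $x(v)\ge0$ by $\int_{|t|>x(v)}q=v$, and set $D(v)=q(x(v))$. Then $x'=-1/(2D)$, and

$$x(v)=\frac12\int_v^1\frac{dw}{D(w)},\qquad\sigma^2=\int_0^1x(v)^2dv,\qquad\int q^2=\int_0^1D(v)\,dv. \tag{4.3}$$

The derivative $D'(v)=-\frac12(\ln q)'(x(v))$ is nonnegative and nonincreasing. Hence $D$ is concave and nondecreasing, with $D(1)=1$. Every such nonnegative function is a probability mixture of the functions $D_s(v)=\min(1,v/s)$, $0\le s\le1$, where $D_0\equiv1$.

For $a>0$, the map $F\mapsto(\int F^{-a})^{-1/a}$ is increasing and concave on positive functions, by the reverse Minkowski inequality. We apply this to Eq. 4.3 twice. With $a=1$, it shows that $1/x(v)$ is a concave functional of $D$. With $a=2$, it then shows that *$1/\sigma$ is a concave functional of $D$*. Since $\int q^2$ is linear in $D$, it suffices to verify Eq. 4.2 for each $D_s$.

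The density corresponding to $D_s$ equals one for $|t|\le(1-s)/2$, and has exponential tails with scale $s/2$. Direct integration gives

$$\int q^2=1-\frac s2,\qquad12\sigma^2=1+3s^2+2s^3.$$

The companion bound is now evident. The main bound is equivalent to $(8-5s)^2(1+3s^2+2s^3)\le64$. With $w=s-0.7$, we have the exact identity

$$64-(8-5s)^2(1+3s^2+2s^3)=s\left[(157.5+15s-50s^2)\,w^2-3.85\,w+0.13\right].$$

On $[0,1]$, the coefficient of $w^2$ is at least $122.5$. Since $3.85^2<4(122.5)(0.13)$, the bracket is positive. This proves Eq. 4.2.

## V. Optimization over Symmetric Tapers

Since $|\chi_g|$ is unchanged by translation, we may take a symmetric log-concave taper to be even. Then each $q_m$ is even. For $m\ge0$, we define

$$P(m)=g(m/2)^2=\max_tG_m(t),\qquad\Pi(m)=\Pr(|X|>m/2),$$

so that $\Pi'=-P$ almost everywhere. We have $q_m(0)=P/H$ and $\int q_m^2=r/H^2$. Therefore Eqs. 3.1, 4.1 and 4.2 give

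$$I_k(g)\ge\frac{b_k}2\int_0^\infty H^{2k-2}\,(5r-HP)\,dm,\qquad r\le HP\le2r. \tag{5.1}$$

In Section III, we bounded the integrand below by the derivative of a power of $T$. The appropriate replacement for $T$ is

$$U=\frac{5T-\Pi^2}4,\qquad U(0)=1,\qquad U(\infty)=0,\qquad-U'=\frac{5r-\Pi P}2. \tag{5.2}$$

We fix $m>0$ with $H(m)>0$, and write $a(t)=g(t+m/2)^2$. Since $g$ is even, $a(-t)=g(t-m/2)^2$. For $t>0$ we have $a(t)\le G_m(t)$. Thus

$$\Pi=2\int_0^\infty a\le H,\qquad\text{and}\qquad\eta\equiv\Pi/H\in[0,1].$$

In the integral $T=2\iint_{x>y}a(x)a(-y)$, the quadrant $y<0<x$ contributes $\Pi^2/2$. The two remaining regions are exchanged by $(x,y)\mapsto(-y,-x)$, which preserves the integrand. Hence

$$T=\tfrac12\Pi^2+4W,\qquad U=\tfrac38\Pi^2+5W,\qquad W\equiv\iint_{0<y<x}a(x)\,a(-y)\,dx\,dy. \tag{5.3}$$

We bound $W$ in two ways. First, Eq. 3.3 gives $W\le\frac12(H/2)^2=H^2/8$. Second, log-concavity gives $a(y+s)\,a(0)\le a(y)\,a(s)$ for $y,s\ge0$. It follows that $\int_y^\infty a\le a(y)\,\Pi/(2P)$, and so

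$$W\le\frac\Pi{2P}\int_0^\infty a(y)\,a(-y)\,dy=\frac{\Pi\,r}{4P}\le\frac{\Pi H}4.$$

Substituting both bounds into Eq. 5.3, we obtain

$$0\le\frac U{H^2}\le\frac{5\min(1,2\eta)+3\eta^2}8\le1. \tag{5.4}$$

Since $HP\le2r$, we have $5r-HP\ge\frac32HP>0$. Therefore

$$1\le\frac{5r-\Pi P}{5r-HP}=1+\frac{(1-\eta)HP}{5r-HP}\le\frac{5-2\eta}3. \tag{5.5}$$

We claim that $\big(5\min(1,2\eta)+3\eta^2\big)(5-2\eta)\le24$, with equality only at $\eta=1$. For $\eta\le1/3$, the left side is at most $55\eta<24$. For $1/3\le\eta\le1$, we use

$$24-(5+3\eta^2)(5-2\eta)=(1-\eta)(9\eta-6\eta^2-1),$$

whose last factor is positive on this interval. This proves the claim.

Multiplying Eqs. 5.4 and 5.5, we find $U\,(5r-\Pi P)\le H^2(5r-HP)$. Since $U\le H^2$ and $k\ge2$,

$$H^{2k-2}(5r-HP)\ge U^{k-1}(5r-\Pi P)=-2\,U^{k-1}U', \tag{5.6}$$

and the inequality is strict unless $\eta=1$. Where $H=0$, we have $T=\Pi=0$, and both sides vanish. Equations 5.1 and 5.6 now give

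$$I_k(g)\ge b_k\int_0^\infty U^{k-1}(-U')\,dm=\frac{b_k}k.$$

Equality requires $\eta=1$ for almost every $m>0$ with $H(m)>0$. In that case, $g(t+m/2)=g(t-m/2)$ for almost all $t,m>0$ with $g(t+m/2)>0$. Thus $g$ is constant on its support. We have proved:

**Theorem 3.** *For every symmetric log-concave taper and every integer $k\ge2$,*

$$I_k(g)\ge\frac{b_k}k,\qquad V(g)\ge\sum_{k\ge1}\frac{b_k}{k^3}\approx1.1200.$$

*Equality holds in either inequality if and only if $g$ is rectangular.*

*Remarks:*

*A) Unimodality is not sufficient*

We always have $1\le V\le1+(\pi^2/6-1)I_2$. Let $g_j(t)=L^{-j/2}u(t/L^j)$, and let $g$ be the normalized sum of $g_1,\dots,g_n$. This taper is even, nonnegative and unimodal. We fix $n$ and let $L\to\infty$. The normalizing factor tends to $n^{-1/2}$.

For $i\ne j$, the cross-ambiguity function of $g_i$ and $g_j$ has unit $L^2$ norm and supremum at most $L^{-1/2}$. Hence it tends to zero in $L^4$. The diagonal terms are the area-preserving dilates $\chi_u(m/L^j,L^j\xi)$. They are asymptotically disjoint in $L^4$, because two such dilates of a bounded set overlap in area $O(1/L)$. Thus $I_2(g)\to1/(3n^3)$, and the infimum of $V$ over symmetric unimodal tapers is the trivial value one.

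*B) Other functions of the spectrogram*

Theorems 2 and 3 hold for each $k$ separately. Thus the same two tapers minimize $\iint F(|\chi_g|^2)$ whenever $F$ is a power series with nonnegative summable coefficients and $F(0)=0$. By the Laguerre expansion, the covariance in Eq. 2.5 has this form when the logarithm is replaced by any transformation with finite variance.

*C) Size of the effect*

For a kernel of order $p$ and a fixed ratio of halfwidths, the leading order loss has the form $C_1h^{2p}+C_2V/h^2$. When $C_1\neq0$, its minimum is proportional to $V^{p/(p+1)}$. On a dense lattice, any two symmetric log-concave tapers differ in asymptotic variance by less than $7.4\%$. Without symmetry, the bound is $10.7\%$.

Equation 2.2 keeps the dynamic range of the spectrum bounded. When the range is large, the leakage of the two discontinuous optimal tapers can dominate. Our bounds then show how little variance a smooth log-concave taper sacrifices.

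## VI. Discussion

We have extended the analysis of Riedel (1993) in three respects. First, the approximate covariance of the log-spectrogram is replaced by its exact limit. This evaluates the variance factor as $\rho\sim V_{\alpha,\beta}(g)(\int K^2)^2/(\tau\lambda_F)$. Second, we prove that no fixed overlap is better than the dense limit. Third, we optimize the shape of the taper within the log-concave class.

Bias and variance rank the tapers differently. By Heisenberg's inequality, the Gaussian minimizes the product of the two taper moments in Riedel's first stage bias formula, in the continuum limit. It also maximizes the leading order variance.

The Gaussian end of the range is not new. The upper bound is Lieb's, and the constant $\zeta(3)$ appears in the variance of the zeros of the Gaussian entire function (Forrester & Honner (1999), Sodin & Tsirelson (2004)). To our knowledge, the lower bounds of Theorems 2 and 3 are new.

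The closest results are the reverse Rényi entropy inequalities of Melbourne & Tkocz (2021) and Fu & Li (2025). In our setting, these control one frequency integral, at a fixed lag $m$, for $k=2$. Since $I_2(g)$ is the eighth power of the Gowers $U^3$ norm, our results also complement the sharp bound $\|g\|_{U^3}^8\le\frac12\|g\|_2^8$ of Eisner & Tao (2012). The sharp lower constant is $1/4$ for log-concave functions and $1/3$ for symmetric log-concave functions.

We have considered a single taper. Averaging several tapered spectrograms before taking the logarithm is a different way to reduce the variance (Riedel & Sidorenko (1996)). We have also treated only even integer exponents, which are all that the variance requires. We do not know whether Theorems 2 and 3 extend to other exponents.

## Bibliography

1. Arcones, M.A. (1994). Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. *Ann. Probab.* **22**, 2242–2274.
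2. Birnbaum, Z.W. (1948). On random variables with comparable peakedness. *Ann. Math. Statist.* **19**, 76–81.
3. Bobkov, S. (1996). Extremal properties of half-spaces for log-concave distributions. *Ann. Probab.* **24**, 35–48.
4. Eisner, T. and Tao, T. (2012). Large values of the Gowers–Host–Kra seminorms. *J. Anal. Math.* **117**, 133–186.
5. Ephraim, Y. and Roberts, W.J.J. (2005). On second-order statistics of log-periodogram with correlated components. *IEEE Signal Process. Lett.* **12**, 625–628.
6. Forrester, P.J. and Honner, G. (1999). Exact statistical properties of the zeros of complex random polynomials. *J. Phys. A* **32**, 2961–2981.
7. Fu, Z. and Li, J. (2025). A reverse entropy power inequality for i.i.d. log-concave random variables. arXiv:2510.09206.
8. Gröchenig, K., Nicola, F. and Shafkulovska, I. (2026). Extremal time-frequency representations for Lieb's uncertainty principle. arXiv:2612.16844.
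9. Hough, J.B., Krishnapur, M., Peres, Y. and Virág, B. (2009). *Zeros of Gaussian analytic functions and determinantal point processes.* Amer. Math. Soc., Providence.
10. König, H. and Kwapień, S. (2001). Best Khintchine type inequalities for sums of independent, rotationally invariant random vectors. *Positivity* **5**, 115–152.
11. Lieb, E.H. (1990). Integral bounds for radar ambiguity functions and Wigner distributions. *J. Math. Phys.* **31**, 594–599.
12. Melbourne, J. and Tkocz, T. (2021). Reversal of Rényi entropy inequalities under log-concavity. *IEEE Trans. Inform. Theory* **67**, 45–51.
13. Nuttall, A.H. (1971). Spectral estimation by means of overlapped fast Fourier transform processing of windowed data. Report 4169, Naval Underwater Systems Center.
14. Priestley, M.B. (1965). Evolutionary spectra and non-stationary processes. *J. Roy. Stat. Soc. Ser. B* **27**, 204–237.
15. Riedel, K.S. (1993). Optimal data-based kernel estimation of evolutionary spectra. *IEEE Trans. Signal Process.* **41**, 2439–2447. Posted to arXiv in March 2018.
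16. Riedel, K.S. and Sidorenko, A. (1996). Adaptive smoothing of the log-spectrum with multiple tapering. *IEEE Trans. Signal Process.* **44**, 1794–1800.
17. Sodin, M. and Tsirelson, B. (2004). Random complex zeroes, I. Asymptotic normality. *Israel J. Math.* **144**, 125–149.

## Appendix A: Proof of Theorem 1

We write $y(z)=\int\phi_z\,dZ$, where

$$\phi_z(f')=\sum_j\nu_j\,A(f',t+j)\,e^{2\pi i(f'-f)(t+j)}.$$

Let $\phi_z^0$ be the same function with $A\equiv1$, and let $e_z=\phi_z-A(z)\phi^0_z$. Inner products are in $L^2[-1/2,1/2]$, and frequency differences are reduced modulo one to this interval. With $z^*=(-f,t)$,

$$\mathrm E\big[y(z)\overline{y(z')}\big]=\langle\phi_z,\phi_{z'}\rangle,\qquad\mathrm E\big[y(z)y(z')\big]=\langle\phi_z,\phi_{z'^*}\rangle.$$

We set $\Delta=\delta t\,\delta f$ and $n=\tau\lambda_Fh_Th_F$. Let $\Omega$ be the set of lattice points with $\mu_z\ne0$, and let $K_z$ be the product of the two kernels in Eq. 2.4. Then $\#\Omega\le Cn/\Delta$ and $\mu_z=(1+o(1))K_z\Delta/n$.

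*1) Local approximation.* Since $g$ is unimodal and decays exponentially,

$$\nu_j\le CN^{-1/2}e^{-c|j|/N},\qquad\sum_j(1+|j|/N)\,|\nu_{j+1}-\nu_j|\le CN^{-1/2}.$$

For $|v|\le1/2$, summation by parts bounds $|\sum a_je^{2\pi ivj}|$ by the smaller of $\sum|a_j|$ and $\sum|a_{j+1}-a_j|/(4|v|)$. We apply this to $\nu_j$ and to $\nu_j[A(f+v,t+j)-A(f+v,t)]$:

$$|\phi^0_z(f+v)|\le\frac{C\sqrt N}{1+N|v|},\qquad|\phi_z(f+v)-A(f+v,t)\phi^0_z(f+v)|\le\frac{C\epsilon\sqrt N}{1+N|v|}. \tag{A1}$$

It follows that $\|\phi_z-A(\cdot,t)\phi_z^0\|\le C\epsilon$, and that

$$\int\min(1,v^2/\lambda_F^2)\,|\phi^0_z(f+v)|^2dv\le\frac C{N\lambda_F}\le C\epsilon.$$

By Eq. 2.2, both $|A(f+v,t)-A(f,t)|^2$ and $|S(f+v,t)+S(f-v,t)-2S(f,t)|$ are at most $C\min(1,v^2/\lambda_F^2)$. The function $|\phi^0_z(f+v)|^2$ is even in $v$ and has unit integral. Thus, uniformly in $z$,

$$\|e_z\|^2\le C\epsilon,\qquad\mathrm E|y(z)|^2=S(z)+O(\epsilon). \tag{A2}$$

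For two points $z$ and $z'$, we set $m=(t-t')/N$ and $\xi=N(f-f')$. The sequence $s\mapsto\nu_{s-t}\nu_{s-t'}$ is log-concave, and hence unimodal. The same summation by parts gives

$$|\langle\phi^0_z,\phi^0_{z'}\rangle|\le\frac{Ce^{-c|m|}}{1+|\xi|}. \tag{A3}$$

For bounded $(m,\xi)$, the left side is the modulus of a Riemann sum, and equals $|\chi_g(m,\xi)|+o(1)$ uniformly. In particular, $|\chi_g|$ also satisfies the bound in Eq. A3.

*2) The mean.* Let $z,z'\in\Omega$. Since $f_0\in(0,1/2)$, the frequencies of $z$ and $z'^*$ are separated by a fixed distance. Equations A2 and A3 give $\mathrm E[y(z)y(z')]=O(\epsilon^{1/2})$.

For a centered complex Gaussian variable with $\kappa=|\mathrm E y^2|/\mathrm E|y|^2$, integration in polar coordinates gives

$$\mathrm E\ln|y|^2=\ln\mathrm E|y|^2-\gamma+\ln\frac{1+\sqrt{1-\kappa^2}}2.$$

Here $\kappa^2=O(\epsilon)$. Together with Eq. A2, this proves the first part of Eq. 2.6.

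*3) Near pairs.* We call a pair near if $|m|\le R$ and $|\xi|\le R$, and far otherwise. The number $R$ is large and fixed. When $\alpha,\beta>0$, we choose it not to be an integer multiple of $\alpha$ or $\beta$.

As long as the two marginal laws stay nondegenerate, the covariance of $\ln|y(z)|^2$ and $\ln|y(z')|^2$ is a continuous function of the joint Gaussian covariance matrix. This holds because the logarithms have bounded fourth moments. By Steps 1 and 2 and Eq. 2.5, this covariance is $\mathrm{Li}_2(|\chi_g(m,\xi)|^2)+o(1)$, uniformly over near pairs in $\Omega$.

For near pairs, $K_{z'}=K_z+o(1)$. Their contribution to $n\,\mathrm{Var}[\hat\theta]$ therefore tends to $(\int K^2)^2$ times the sum or integral defining $V_{\alpha,\beta}$, restricted to $[-R,R]^2$.

*4) Far pairs.* We first prove a Bessel inequality. Let $w\in\ell^2(\mathbb Z)$. We apply the discrete Parseval identity, and then the Cauchy–Schwarz inequality within each residue class modulo $1/\delta f\ge cN$. This gives

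$$\delta f\sum_f\Big|\sum_sw_s\nu_{s-t}e^{-2\pi ifs}\Big|^2\le CN^{-1/2}\sum_s|w_s|^2\nu_{s-t}.$$

Since $\delta t\le CN$, the sum over lattice times satisfies $\delta t\sum_t\nu_{s-t}\le CN^{1/2}$.

For $F\in L^2$, we take $w_s=\langle A(\cdot,s)e^{2\pi is\,\cdot},F\rangle$. The Gram matrix of the functions $A(\cdot,s)e^{2\pi is\,\cdot}$ is the covariance matrix of the process, so $\|w\|\le C\|F\|$. The same argument applies when $A\equiv1$. Summing over the lattice, we obtain

$$\Delta\sum_z|\langle\phi_z,F\rangle|^2\le C\|F\|^2,\qquad\Delta\sum_z|\langle\phi_z^0,F\rangle|^2\le C\|F\|^2. \tag{A4}$$

The function $\ln|y|^2$ is even, so its Hermite expansion has no linear term. By Mehler's formula, the correlation of two such functions is at most the square of the largest canonical correlation of the underlying Gaussian vectors (compare Arcones (1994)). Thus, for $z,z'\in\Omega$,

$$\left|\mathrm{Cov}\left[\ln|y(z)|^2,\ln|y(z')|^2\right]\right|\le C\left(|\langle\phi_z,\phi_{z'}\rangle|^2+|\langle\phi_z,\phi_{z'^*}\rangle|^2\right).$$

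Every pair $(z,z'^*)$ is eventually far. For $\tilde z=z'$ or $z'^*$, we decompose

$$\langle\phi_z,\phi_{\tilde z}\rangle=A(z)\overline{A(\tilde z)}\,\langle\phi^0_z,\phi^0_{\tilde z}\rangle+A(z)\langle\phi^0_z,e_{\tilde z}\rangle+\langle e_z,\phi_{\tilde z}\rangle.$$

We sum the squared moduli of these terms over far pairs. By Eq. A3, the first term contributes at most $C\,\#\Omega/(R\Delta)$. We sum the second term first in $z$, and the third term first in $\tilde z$. By Eqs. A2 and A4, each contributes at most $C\epsilon\,\#\Omega/\Delta$.

Since $|\mu_z|\le C\Delta/n$, far pairs contribute at most $C(1/R+\epsilon)$ to $n\,\mathrm{Var}[\hat\theta]$. Letting $\epsilon\to0$ and then $R\to\infty$ completes the proof of Eq. 2.6.

*5) Comparison of lattices.* The matrix of values of $|\chi_g|^2$ at the differences of finitely many points is the entrywise product of a Gram matrix and its conjugate. Hence $|\chi_g|^2$ is positive definite. So are its powers, and so is $\Phi=\mathrm{Li}_2(|\chi_g|^2)$. Thus $\hat\Phi\ge0$.

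By the decay of $\chi_g$, the periodization $\alpha\beta\sum_{j,l}\Phi(m+j\alpha,\xi+l\beta)$ is continuous. Its Fourier coefficients are values of $\hat\Phi$, and are therefore nonnegative. Consequently its value at the origin, $V_{\alpha,\beta}(g)$, is at least its mean value, $V(g)$. ∎
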